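# A Short Proof of Model Selection Consistency for the Weighted Lasso Bootstrap in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We work with the regression model

$$Y_i = x_i'\beta_0 + \epsilon_i, \qquad i=1,\ldots,n, \tag{1}$$

in which the errors are iid with mean $0$ and variance $\sigma^2\in(0,\infty)$, and $x_1,x_2,\ldots$ is a nonrandom sequence in $\mathbb R^p$ with $p$ fixed. Any centering is regarded as already done. Writing $X$ for the matrix with rows $x_1',\ldots,x_n'$, we always require

$$\sup_i\|x_i\|<\infty \qquad\text{and}\qquad C_n:=\frac1n X'X\to C, \quad C \text{ nonsingular}. \tag{2}$$

The weighted Lasso bootstrap (WLB) of Ng and Newton (2018) draws iid standard exponential weights $W_1,\ldots,W_n$, independently of the data, and computes

$$\widehat\beta_n^w:=\arg\min_\beta\Big\{\sum_{i=1}^n W_i(Y_i-x_i'\beta)^2+\lambda_n\|\beta\|_1\Big\}. \tag{3}$$

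Unit weights give the Lasso of Tibshirani (1996), whose limit laws were found by Knight and Fu (2000) and whose sign consistency was studied by Zhao and Yu (2006). The random weighting follows Newton and Raftery (1994).

Ng and Newton (2018) state three theorems about (3), conditional on the data. We take the last as their main theorem: under the strong irrepresentable condition, $\widehat\beta_n^w$ recovers the signs of $\beta_0$ except with exponentially small probability. Their proof follows Zhao and Yu in building a candidate solution from the inverse of a randomly weighted Gram block. It uses eight lemmas, including two conditional central limit theorems. Ng and Newton (2022) use the same construction for general weights and growing $p$, and state consistency without a rate. We know of no other proof for (3).

Here we give a shorter proof. We move the fluctuation of the Gram matrix to the right side of the optimality equation, where it is negligible, and then take one inner product. No candidate solution, inverse of a weighted block, or central limit theorem is needed. The same equation also yields the consistency and distribution theorems, without a convexity lemma or an argmin theorem.

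The inner product is the one used for the noiseless Lasso by van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2). Das and Lahiri (2019) also remove the weights from the Gram matrix, but do so by changing the estimator. Our tail bound is the classical Bernstein inequality. We prove both the inner product step and the tail bound below.

**The main theorem is false as printed, so we prove a corrected statement.** It claims a failure probability $o(e^{-n^{2c-1}})$ whenever the errors have four moments and $\lambda_n=O(n^c)$, $1/2<c<1$. A lower bound on $\lambda_n$ is needed, since $\lambda_n=0$ gives weighted least squares. For $\lambda_n$ of exact order $n^c$, we prove consistency over the whole range of $c$, with the best possible power of $n$ in the exponent. We prove the printed rate when $\liminf\lambda_n/n^c$ exceeds an explicit constant and, if $c>3/4$, the errors have a moment of order $1/(1-c)$. An example shows that neither the constant nor the moment order can be lowered. Two formulas in the distribution theorem also need correction.

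## 2 Conditional Asymptotics for WLB

Theorems 2.1–2.3 are numbered to match their counterparts in Ng and Newton (2018). All of them assume (1) and (2).

**Notations:** We write $P_W$ and $\mathbb E_W$ for probability and expectation given the data. The symbols $\xrightarrow{\text{c.p.}}$, $\xrightarrow{\text{c.d.}}$, $O_P$ and $o_P$ refer to $P_W$, for almost every data sequence. By $U_n\overset d\approx U_n^*$ we mean that, almost surely,

$$\sup_\varphi|\mathbb E_W\varphi(U_n)-\mathbb E_W\varphi(U_n^*)|\to0,$$

the supremum being over $1$-Lipschitz functions bounded by $1$. This distance metrizes weak convergence (Dudley, 2002, Theorem 11.3.3). The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices, and $\gamma_{\min}$ is the least eigenvalue. Signs, absolute values and inequalities of vectors are taken entrywise.

Order the coordinates so that exactly the first $q\ge1$ entries of $\beta_0$ are nonzero. Subscripts $(1)$ and $(2)$ mark the first $q$ and the last $p-q$ coordinates, and $C_{n(jk)}$, $C_{jk}$ are the corresponding blocks. Put

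$$s=\operatorname{sgn}(\beta_{0(1)}),\qquad S=C_{22}-C_{21}C_{11}^{-1}C_{12},\qquad \pi_n=P_W\big(\operatorname{sgn}\widehat\beta_n^w\ne\operatorname{sgn}\beta_0\big).$$

**Theorem 2.1. (Conditional Consistency)** *If $\lambda_n/n\to\lambda_0\in[0,\infty)$, then*

$$\widehat\beta_n^w-\beta_0\xrightarrow{\text{c.p.}}\arg\min_u\{u'Cu+\lambda_0\|\beta_0+u\|_1\}.$$

*The limit is zero when $\lambda_0=0$.*

**Theorem 2.2. (Conditional Distribution)** *Suppose that $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$ and*

$$\mathbb E\epsilon_1^4<\infty. \tag{4}$$

*Let $b_n$ be any estimator computed from the data, let $\mu_n=n^{-1/2}X'(Y-Xb_n)$, and let $\Psi\sim N(0,\sigma^2C)$ be independent of the data. Then $\sqrt n(\widehat\beta_n^w-b_n)\overset d\approx\arg\min V_n$, where*

$$V_n(v)=-2v'(\mu_n+\Psi)+v'C_nv+\lambda_0\big\{s'v_{(1)}+\|\sqrt n\,b_{n(2)}+v_{(2)}\|_1\big\}.$$

*One may replace $C_n$ by $C$ if $\|C_n-C\|\,\|\mu_n\|\to0$ almost surely. In particular:*

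*(a) If $b_n$ is the least squares estimator and $\lambda_0=0$, then $\sqrt n(\widehat\beta_n^w-b_n)\xrightarrow{\text{c.d.}}N(0,\sigma^2C^{-1})$.*

*(b) If $b_n$ is the least squares estimator and $\lambda_0>0$, the approximation holds with $\mu_n=0$ and with $C$ in place of $C_n$.*

*(c) If $C_{12}=0$ and $b_n$ is the Lasso with penalty $\lambda_n^*\asymp n^\delta$, $1/2<\delta<1$, then almost surely $b_{n(2)}=0$ for large $n$. The penalty in $V_n$ is then free of the data.*

**Theorem 2.3. (Conditional Model Selection Consistency)** *Assume (4) and the strong irrepresentable condition: for some fixed vector $\eta>0$ and all large $n$,*

$$\big|C_{n(21)}C_{n(11)}^{-1}s\big|\le\mathbf 1-\eta. \tag{5}$$

*Let $1/2<c<1$ and $a>0$. Suppose that $\lambda_n=o(n)$ and that $\lambda_n\ge an^c$ for large $n$.*

*(a) There is a constant $\kappa>0$ such that, almost surely, for all large $n$,*

$$\pi_n\le\exp\big(-\kappa\,n^{\min(2c-1,\;c-1/4)}\big).$$

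*Hence $P_W(\text{WLB selects the true model})\to1$ almost surely.*

*(b) Put $a_*=\max_j\sqrt{8\sigma^2S_{jj}}\big/\eta_j$, with $a_*=0$ if $q=p$. If $a>a_*$ and*

$$\mathbb E|\epsilon_1|^{1/(1-c)}<\infty, \tag{6}$$

*then $\pi_n=o(e^{-n^{2c-1}})$ almost surely. For $c\le3/4$, condition (6) follows from (4).*

**Proposition 2.4. (Sharpness)** *Let $p=2$ and $\beta_0=(1,0)'$, and let $x_i'$ cycle through $(1,0),(-1,0),(0,1),(0,-1)$. Then (2) and (5) hold with $C=I/2$ and $\eta=1$, so that $a_*=2\sigma$. Take $\lambda_n=an^c$, with $a>0$ and $1/2<c<1$.*

*(a) If $\mathbb E|\epsilon_1|^r=\infty$ for some $r>0$, then almost surely $\pi_n\ge\exp(-n^{c-1/r})$ for infinitely many $n$.*

*(b) If (6) holds, then almost surely $\pi_n\ge\exp\{-(a^2/a_*^2+o(1))\,n^{2c-1}\}$.*

**Discussion on Theorem 2.2:** Ng and Newton (2018) leave $\overset d\approx$ informal. With the meaning given above, our part (a) agrees with theirs, and so does part (b) when $q=p$. When $q<p$, their part (b) linearizes the penalty in the null coordinates too. Their part (c) uses $C$ in place of $C_n$ without a condition on $C_n-C$. Remark 3.1 shows that both replacements can fail. Their eigenvalue condition in part (c) is not needed.

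**Discussion on Theorem 2.3:** The printed rate comes from applying a Gaussian tail bound to variables known only to converge to a Gaussian law. By Proposition 2.4(b), that rate can fail for any $a<a_*$, even with normal errors. By Proposition 2.4(a) with $r=1/(1-c)$, it can fail for every $a$ whenever (6) fails. Student errors with five degrees of freedom and $c=4/5$ are an example. Taking $r$ just above $4$ shows that the power $c-1/4$ cannot be raised under (4) alone. We do not decide the boundary case $a=a_*$. If $\lambda_n/n^c\to\infty$, the type of condition used by Zhao and Yu (2006), then the restriction on $a$ disappears.

## 3 Appendix

The proof of Theorem 2.3 uses only displays (7) and (8) and Lemmas 3.1, 3.3 and 3.4.

Take $n$ so large that $C_n$ is nonsingular, so that (3) has a unique minimizer. Set $u=\widehat\beta_n^w-\beta_0$, $t_n=\lambda_n/(2n)$, and

$$m_n=\frac1n\sum_{i=1}^n\epsilon_ix_i,\qquad Z_n=\frac1n\sum_{i=1}^n(W_i-1)\epsilon_ix_i,\qquad E_n=\frac1n\sum_{i=1}^n(W_i-1)x_ix_i'.$$

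The optimality condition for (3) is $n^{-1}\sum_iW_ix_i(\epsilon_i-x_i'u)=t_ng$, where $g$ is a subgradient of $\|\cdot\|_1$ at $\widehat\beta_n^w$. That is, $|g_j|\le1$ for all $j$, and $g_j=\operatorname{sgn}\widehat\beta_{n,j}^w$ whenever $\widehat\beta_{n,j}^w\neq0$. We write this condition as

$$C_nu+t_ng=m_n+Z_n-E_nu. \tag{7}$$

Let $\gamma=\gamma_{\min}(C)/2$. If $\|C_n-C\|+\|E_n\|\le\gamma$, then

$$\gamma\|u\|\le\|(C_n+E_n)u\|\le\|m_n\|+\|Z_n\|+\sqrt p\,t_n. \tag{8}$$

**Lemma 3.1.** *Let $M_n=1+\max_{i\le n}|\epsilon_i|$ and $\Sigma_n=n^{-1}\sum_{i\le n}\epsilon_i^2x_ix_i'$. Each of the following holds almost surely.*

*(i) $m_n=o(n^{c-1})$ for every $c>1/2$.*

*(ii) $\Sigma_n\to\sigma^2C$, provided (4) holds.*

*(iii) $M_n=o(n^{1/r})$, provided $r>0$ and $\mathbb E|\epsilon_1|^r<\infty$.*

*(iv) $Z_n$ and $E_n$ are $O_P(n^{-1/2})$.*

*Proof.* By Kolmogorov's strong law, independent centered variables $\xi_i$ with bounded variances satisfy $\sum_{i\le n}\xi_i=o(n^c)$ almost surely for every $c>1/2$. Apply this to the entries of $\epsilon_ix_i$ for (i), and to those of $(\epsilon_i^2-\sigma^2)x_ix_i'$ for (ii). In (iii), the averages of $|\epsilon_i|^r$ converge, so $|\epsilon_n|^r/n\to0$. In (iv), every entry has conditional mean zero and conditional variance $O(n^{-2}\sum_{i\le n}(1+\epsilon_i^2))=O(1/n)$. □

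From now on we fix a data sequence with these properties. The next lemma is the standard Lipschitz property of proximal maps (Moreau, 1965).

**Lemma 3.2.** *Let $A$ be positive definite, let $f:\mathbb R^p\to\mathbb R$ be convex, and put*

$$T(z)=\arg\min_v\{-2v'z+v'Av+f(v)\}.$$

*Then $v=T(z)$ if and only if $z\in Av+\frac12\partial f(v)$, and $T$ is Lipschitz with constant $1/\gamma_{\min}(A)$.*

*Proof.* The first claim is the optimality condition. If $w=T(z)-T(z^*)$, monotonicity of $\partial f$ gives $w'Aw\le w'(z-z^*)$. The second claim follows by the Cauchy–Schwarz inequality. □

*Proof of Theorem 2.1.* Lemma 3.1 and (8) give $u=O_P(1)$. Hence (7) becomes $Cu+\frac12\lambda_0g=r_n$ with $r_n=o_P(1)$. Lemma 3.2, with $A=C$ and $f=\lambda_0\|\beta_0+\cdot\|_1$, gives $u=T(r_n)\xrightarrow{\text{c.p.}}T(0)$. □

The exponential law of the weights enters through one computation, which is the usual derivation of Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2).

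**Lemma 3.3.** *For real $d_1,\ldots,d_n$, not all zero, put $G=\sum_id_i(W_i-1)$, $\tau^2=\sum_id_i^2$ and $M=\max_i|d_i|$. If $M<1$, then*

$$\Big|\log\mathbb E_We^G-\frac{\tau^2}2\Big|\le\frac{\tau^2}2\cdot\frac M{1-M}. \tag{9}$$

*For any value of $M$ and all $y>0$,*

$$P_W(|G|\ge y)\le2\exp\Big(-\frac{y^2}{2\tau^2+2My}\Big). \tag{10}$$

*Proof.* For $|d|<1$ we have $\log\mathbb E_We^{d(W_1-1)}=-d-\log(1-d)=\sum_{k\ge2}d^k/k$. Bounding the terms with $k\ge3$ by a geometric series gives (9). With $\theta=y/(\tau^2+My)$, inequality (9) gives

$$\log\mathbb E_We^{\pm\theta G}\le\frac{\theta^2\tau^2}{2(1-\theta M)}=\frac{\theta y}2.$$

By Markov's inequality, each tail in (10) is at most $e^{-\theta y/2}$. □

*Proof of Theorem 2.2.* For $h\in\mathbb R^p$, apply (9) with $d_i=n^{-1/2}\epsilon_ih'x_i$. Lemma 3.1(ii) and (iii) give $\mathbb E_W\exp(\sqrt n\,h'Z_n)\to\exp(\sigma^2h'Ch/2)$. Convergence of moment generating functions implies weak convergence, so $\sqrt nZ_n\xrightarrow{\text{c.d.}}\Psi$. Also $u=o_P(1)$ by Theorem 2.1, so $\sqrt nE_nu=o_P(1)$.

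Put $v=\sqrt n(\widehat\beta_n^w-b_n)$. Since $\mu_n=\sqrt n\{m_n+C_n(\beta_0-b_n)\}$, multiplying (7) by $\sqrt n$ gives

$$C_nv+\tfrac12\lambda_0g=\mu_n+\xi_n,\qquad \xi_n=\sqrt nZ_n+o_P(1)\xrightarrow{\text{c.d.}}\Psi. \tag{11}$$

With conditional probability tending to one, $g_{(1)}=s$. On this event $\lambda_0g$ is a subgradient at $v$ of the penalty in $V_n$. Write $\arg\min V_n=T_n(\Psi)$. By Lemma 3.2, $v=T_n(\xi_n)$ on this event, and the maps $T_n$ have a common Lipschitz constant for large $n$. Hence $v\overset d\approx T_n(\Psi)$.

Equation (11) also gives $v=O_P(1+\|\mu_n\|)$. If $\|C_n-C\|\|\mu_n\|\to0$, we can therefore absorb $(C-C_n)v$ into $\xi_n$ and repeat the argument with $C$.

Least squares has $\mu_n=0$, which gives (a) and (b). In (c), condition (5) holds with every $\eta_j=1/2$. Apply Lemma 3.4 below with penalty $\lambda_n^*$ and unit weights, for which $Z_n=0$ and $E_n=0$. It gives $\operatorname{sgn}b_n=\operatorname{sgn}\beta_0$ for large $n$. □

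The main step is deterministic and uses only (7) and (8). Let

$$H_n=\big[-C_{n(21)}C_{n(11)}^{-1},\ \ I_{p-q}\big].$$

These matrices are nonrandom and convergent. They satisfy $H_nC_n=[0,\ S_n]$, where $S_n=H_nC_nH_n'$ is positive semidefinite and tends to $S$. If $q=p$, all conditions involving $H_n$ are empty.

**Lemma 3.4.** *Assume (5), $0<t_n\to0$ and $m_n=o(t_n)$, and fix $\alpha\in(0,1)$. For all large $n$, every vector of positive weights satisfying*

$$\|Z_n\|+\|E_n\|\le t_n^{2/3}\qquad\text{and}\qquad|H_nZ_n|\le\alpha t_n\eta \tag{12}$$

*gives $\operatorname{sgn}\widehat\beta_n^w=\operatorname{sgn}\beta_0$.*

*Proof.* All estimates are uniform over weights satisfying (12). By (8), $u=O(t_n^{2/3})$. Thus, for large $n$, the first $q$ signs are correct and $g_{(1)}=s$. Moreover $E_nu=O(t_n^{4/3})$, so (7) reads

$$C_nu+t_ng=Z_n+o(t_n).$$

Multiply on the left by $u_{(2)}'H_n$. The first term becomes $u_{(2)}'S_nu_{(2)}\ge0$. For the second term, $u_{(2)}=\widehat\beta_{n(2)}^w$ and (5) give

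$$u_{(2)}'H_ng=\|u_{(2)}\|_1-u_{(2)}'C_{n(21)}C_{n(11)}^{-1}s\ge\eta'|u_{(2)}|.$$

Bounding the right side by (12), we obtain

$$t_n\,\eta'|u_{(2)}|\le(\alpha+o(1))\,t_n\,\eta'|u_{(2)}|.$$

Since $\alpha<1$, this forces $u_{(2)}=0$ for large $n$. □

For the penalties of Theorem 2.3, we have $n^{-1/2}=o(t_n)$. Lemmas 3.1(i), 3.1(iv) and 3.4 therefore already give $\pi_n\to0$, even without (4). The rate needs only a union bound.

*Proof of Theorem 2.3.* We have $t_n\to0$ and $t_n\ge\frac12an^{c-1}$. Hence $m_n=o(t_n)$ and $t_n^{2/3}/n^{c-1}\to\infty$. Fix $\alpha\in(0,1)$ and $L>0$. By Lemma 3.4, for large $n$ a sign error implies one of finitely many events $\{|R|\ge yn^{c-1}\}$, where either

- $R$ is an entry of $Z_n$ or $E_n$, and $y=L$; or
- $R$ is the $j$th entry of $H_nZ_n$, and $y=\alpha a\eta_j/2$.

Each $R$ has the form $n^{-1}\sum_id_i(W_i-1)$ with $\max_i|d_i|=O(M_n)$. By (2) and Lemma 3.1(ii), $\nu_n:=n^{-1}\sum_id_i^2$ is eventually bounded by a nonrandom constant. Discarding any $R$ that vanishes identically, we get from (10) that

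$$P_W(|R|\ge yn^{c-1})\le2\exp\Big(-\frac{y^2\,n^{2c-1}}{2\nu_n+O(M_nn^{c-1})}\Big). \tag{13}$$

Under (4), $M_n=o(n^{1/4})$, so the denominator is eventually at most a nonrandom multiple of $1+n^{c-3/4}$. Summing (13) proves (a).

Under (6), $M_nn^{c-1}\to0$, so the denominator is $2\nu_n+o(1)$. Events of the first kind then have probability $o(e^{-n^{2c-1}})$ if $L$ is large enough. For the second kind, $\nu_n=(H_n\Sigma_nH_n')_{jj}\to\sigma^2S_{jj}$. The coefficient of $-n^{2c-1}$ in (13) therefore tends to

$$\frac{\alpha^2a^2\eta_j^2}{8\sigma^2S_{jj}}\ge\Big(\frac{\alpha a}{a_*}\Big)^2.$$

This exceeds $1$ if we choose $\alpha\in(a_*/a,1)$, which proves (b). □

It remains to justify the corrections.

*Proof of Proposition 2.4.* For this design the objective in (3) separates by coordinate. Thus $\widehat\beta_{n,2}^w\ne0$ exactly when $|G_n|>\lambda_n/2$, where $G_n=\sum_{i\le n}W_i\epsilon_ix_{i2}$. In particular, $\pi_n\ge P_W(|G_n|>\lambda_n/2)$.

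(a) By the second Borel–Cantelli lemma, almost surely $|\epsilon_n|>an^{1/r}$ for infinitely many multiples $n$ of $4$. For such an $n$, condition on $W_1,\ldots,W_{n-1}$. The event $|G_n|\le\lambda_n/2$ confines $W_n$ to an interval of length $\ell=\lambda_n/|\epsilon_n|<n^{c-1/r}$. A standard exponential variable falls outside such an interval with probability at least $e^{-\ell}$.

(b) Fix a real $\theta$ and put $d_i=\theta n^{c-1}\epsilon_ix_{i2}$. Lemma 3.1 gives $\max_i|d_i|\to0$ and $\sum_id_i=o(n^{2c-1})$. The strong law gives $n^{1-2c}\sum_id_i^2\to\theta^2\sigma^2/2$. By (9),

$$n^{1-2c}\log\mathbb E_W\exp(\theta n^{c-1}G_n)\to\theta^2\sigma^2/4.$$

We use the following case of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $k_n\to\infty$, $\nu>0$, and $k_n^{-1}\log\mathbb Ee^{\theta k_nR_n}\to\nu\theta^2/2$ for all real $\theta$. Then $k_n^{-1}\log P(R_n>y)\to-y^2/(2\nu)$ for every $y>0$.

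Take $k_n=n^{2c-1}$, $R_n=G_n/n^c$, $\nu=\sigma^2/2$ and $y=a/2$. The limit is $-a^2/(4\sigma^2)=-a^2/a_*^2$. □

**Remark 3.1.** Both changes in Theorem 2.2 are needed. Use the design of Proposition 2.4, standard normal errors, and $\lambda_0>0$.

In part (b), $z_n=\sqrt n\,b_{n,2}$ is centered normal with variance tending to $2$. With positive probability, $0<|z_n|\le1$ infinitely often. On this event, pass to a subsequence along which $z_n$ has constant sign and tends to some $z$. By Theorem 2.2, the second coordinate of $\sqrt n(\widehat\beta_n^w-b_n)$ converges conditionally in law to

$$\arg\min_v\{-2v\Psi_2+v^2/2+\lambda_0|z+v|\},$$

which has an atom at $-z$. The linearized penalty $\lambda_0v\operatorname{sgn}(z_n)$ would instead give a fixed nondegenerate normal law.

For part (c), multiply the $k$th block of four rows of the design by $\{1+1/\log(k+1)\}^{1/2}$. Then $C=I/2$ still, but $C_{n(11)}-1/2\sim1/(2\log n)$. The optimality condition for $b_n$ gives $\mu_{n,1}=\lambda_n^*/(2\sqrt n)$ for large $n$. The first coordinate of $\arg\min V_n$ is $(\mu_{n,1}+\Psi_1-\lambda_0/2)/C_{n(11)}$. Replacing $C_n$ by $C$ shifts its mean by an amount of order $n^{\delta-1/2}/\log n\to\infty$, while its variance stays bounded.
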